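# Newton's Method with Inexact Line Search Can Miss the Infimum of a Smooth Convex Function from Every Starting Point

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct a convex function on $R^2$ that is bounded below, has a positive definite Hessian everywhere, and has bounded derivatives of every positive order. Its infimum is not attained. From every starting point, Newton's method with Armijo backtracking, Goldstein or Wolfe steps, with any fixed parameters, drives the gradients to zero while the function values converge to a number strictly above the infimum. Thus the Rockafellar–Todd phenomenon occurs in every run. With exact line search it occurs on an open set of starting points. We also determine how much regularization removes the phenomenon. Suppose that $\kappa\|\nabla f(x_k)\|^\rho I$, with $\kappa>0$ and $\rho\ge0$, is added to the Hessian. In three or more variables, the resulting line search method minimizes every convex function with Lipschitz gradient and Hessian if and only if $\rho\le\frac12$.

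**Key Words.** Convex minimization, Newton's method, Minimizing sequence, Stationary sequence, Regularization.

**AMS Classification.** 90C25, 90C30, 65K05.

## 1. Introduction

Many convergence theorems for unconstrained minimization conclude that the gradients tend to zero. When the level sets are unbounded, this does not mean that the function has been minimized, even if it is convex. After examples of Rockafellar [14] and Todd [15], Birge, Qi and Wei [2] speak of the Rockafellar–Todd (RT) phenomenon when a sequence $\{x_k\}$ has the following properties for a differentiable convex function $f$:

- $\{f(x_k)\}$ decreases and $\nabla f(x_k)\to0$.
- $\lim_{k\to\infty}f(x_k)>\inf f$.

They asked which algorithms exclude this behavior, and gave a sufficient condition that applies to a class of $\varepsilon$-subgradient and proximal methods. Steepest descent excludes it as well [16], [7]. These arguments compare steps with gradients in a fixed norm, so they do not cover Newton's method.

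The purpose of this paper is to answer the question for Newton's method and its gradient regularizations. Throughout, $f:R^n\to R$ is convex and twice continuously differentiable, $\|\cdot\|$ is the Euclidean norm, and $g_k=\nabla f(x_k)$. We study the following model.

**Algorithm 1.** Let $x_1\in R^n$, $\kappa\ge0$, $\rho\ge0$ and $c\in(0,1)$ be given. At iteration $k$, stop if $g_k=0$. Otherwise put
$$\mu_k=\kappa\|g_k\|^\rho,\qquad d_k=-(\nabla^2f(x_k)+\mu_kI)^{-1}g_k,\qquad \lambda_k=-\langle g_k,d_k\rangle, \tag{1.1}$$
and set $x_{k+1}=x_k+t_kd_k$, where $t_k>0$ is any number such that
$$f(x_k+t_kd_k)\le f(x_k)-ct_k\lambda_k \tag{1.2}$$
and
$$t_k\ge c\quad\text{or}\quad\langle\nabla f(x_k+(t_k/c)d_k)-g_k,d_k\rangle\ge c\lambda_k. \tag{1.3}$$

The case $\kappa=0$ is Newton's method, for which the Hessian is assumed positive definite. Conditions (1.2) and (1.3) become weaker as $c$ decreases. The backtracking, Goldstein and Wolfe rules all satisfy them. Our main results are as follows.

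- There is one function on $R^2$, bounded below, with positive definite Hessian and bounded derivatives of every positive order, on which **every** sequence generated with $\kappa=0$ shows the RT phenomenon. The function does not depend on $x_1$, on $c$, or on the choice of steps (Theorem 4.1).
- Let $\kappa>0$, and consider functions with Lipschitz gradient and Hessian. If $\rho\le\frac12$, every sequence is minimizing (Theorem 2.1). For each $\rho>\frac12$, the RT phenomenon occurs on an open set of starting points for some such function on $R^3$ (Theorem 5.1).

The closest earlier counterexamples are those of Mascarenhas [9] and of Jarre and Toint [6], the latter for strictly convex functions. There a specially constructed Newton sequence converges to a nonstationary point, which cannot happen when the Hessian is continuous and positive definite. Bolte and Pauwels [3] gave a convex function with a nonconvergent continuous Newton trajectory. Diao [4] gave counterexamples for BFGS-type methods in which the iterates escape to infinity. We know of no earlier convex example on which Newton's method with line search fails from every starting point.

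The exponent $\rho=1$ was used by Li, Fukushima, Qi and Yamashita [8] and by Polyak [13]. The exponent $\rho=\frac12$ was used by Mishchenko [10] and by Doikov and Nesterov [5] to obtain fast rates on bounded level sets. Our threshold shows that, without bounded level sets, no larger exponent guarantees even that the values tend to the infimum. The positive half of the threshold adapts known arguments. The two constructions are the main contribution.

Section 2 proves the positive result. Section 3 constructs the planar function, and Section 4 proves failure from every starting point. Section 5 shows that the exponent $\frac12$ is sharp. Section 6 treats particular line searches, trust regions and strongly convex problems.

## 2. Global Convergence

**Lemma 2.1.** *Suppose that $\nabla f$ is Lipschitz with constant $L$. Then*
$$t_k\ge\min\{c,\ c^2\lambda_k/(L\|d_k\|^2)\}.$$
*If $\{f(x_k)\}$ is bounded below, then $\sum t_k\lambda_k<\infty$.*

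*Proof.* If $t_k<c$, then (1.3) gives $c\lambda_k\le(t_k/c)L\|d_k\|^2$. The second assertion follows by summing (1.2). □

The next proof views a regularized Newton step as an approximate proximal step, as in [11]. It then uses the summation argument of [16] and [2].

**Theorem 2.1.** *Suppose that $\nabla f$ and $\nabla^2f$ are Lipschitz, $\kappa>0$ and $0\le\rho\le\frac12$. Then Algorithm 1 either stops at a minimizer or satisfies $f(x_k)\to\inf f$.*

*Proof.* Suppose that the sequence is infinite and that $f(x_k)\ge f(z)+\delta$ for all $k$, for some $z$ and $\delta>0$. We write $C$ for constants independent of $k$. From (1.1),
$$\lambda_k\ge\mu_k\|d_k\|^2,\qquad\lambda_k\ge\frac{\|g_k\|^2}{L+\mu_k},\qquad\mu_k\|d_k\|\le\|g_k\|.$$
By Lemma 2.1, $\min\{c,c^2\mu_k/L\}\|g_k\|^2/(L+\mu_k)\to0$. Hence $g_k\to0$. Since $\rho\le\frac12$,
$$\|d_k\|\le\|g_k\|/\mu_k\le C\mu_k. \tag{2.1}$$
If $t_k<c$, then (1.3), (2.1) and the Lipschitz continuity of the Hessian give
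$$c\lambda_k\le(t_k/c)\big(\langle\nabla^2f(x_k)d_k,d_k\rangle+C\|d_k\|^3\big)\le Ct_k\lambda_k.$$
Thus $\inf t_k>0$, and so $\lambda_k\to0$.

By (1.1) and (2.1), $\|\nabla f(x_k+d_k)\|\le\mu_k\|d_k\|+C\|d_k\|^2\le C\mu_k\|d_k\|$. Put $r_k=1+\|x_k-z\|$. Convexity gives
$$f(z)\ge f(x_k+d_k)-C\mu_k\|d_k\|(r_k+\|d_k\|)\ge f(x_k)-C\lambda_k-C\mu_k\|d_k\|r_k.$$
Hence there is $\delta'>0$ such that, for all large $k$,
$$\mu_k\|d_k\|r_k\ge\delta'. \tag{2.2}$$
It follows that $t_k\lambda_k\ge\delta'\|x_{k+1}-x_k\|/r_k\ge\delta'\log(r_{k+1}/r_k)$. So $\{r_k\}$ is bounded. Now (2.2) contradicts $\mu_k\|d_k\|\le\|g_k\|\to0$. □

**Remark 2.1.** The continuous Newton method needs no regularization. Suppose that $f$ is bounded below and has a positive definite Hessian, and let $f^*$ be its conjugate. Then $\nabla f$ maps $R^n$ bijectively onto the interior of $\operatorname{dom}f^*$ [14, Theorem 26.5], and $0\in\operatorname{dom}f^*$. So the Newton trajectory $\nabla f(x(s))=sg_1$ exists for $0<s\le1$. The function $\varphi(s)=f^*(sg_1)$ is convex and continuous on $[0,1]$. Therefore
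$$f(x(s))=s\varphi'(s)-\varphi(s)\to-\varphi(0)=\inf f\qquad(s\downarrow0).$$

## 3. Construction of the Objective Function

The construction is guided by the function
$$\exp(\sigma^2/2-\tau)-B\sigma,\qquad B>0. \tag{3.1}$$
Its Newton direction at the origin is $(B,1)$. Call $\tau-\sigma^2/2$ the depth. For large $B$, the direction is almost tangent to a parabola of constant depth, so every step that is not very short loses depth. We build infinitely many layers in which $f$ looks like (3.1) in suitable affine coordinates. A minimizing sequence has to cross all but finitely many of them.

We first need an extension lemma. It uses the familiar device of gluing by a smooth maximum; see, for example, [1].

**Lemma 3.1.** *Let $E$ be a $C^\infty$ convex function on an open convex subset of $R^n$, and let $\inf E<\alpha<\beta$. Suppose that $D=\{E\le\beta\}$ is closed in $R^n$ and that the derivatives of $E$ of orders $1,\dots,m$ are bounded on $D$, where $1\le m\le\infty$. Let $\hat E$ be the supremum of the tangent planes of $E$ at points of $D$. Then $\hat E=E$ on $D$ and $\hat E>\beta$ elsewhere. Moreover, there is a $C^\infty$ convex function $F$ on $R^n$ with the following properties.*

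(i) *$F=E$ on $\{E\le\alpha\}$ and $F>\alpha$ elsewhere. The derivatives of $F$ of orders $1,\dots,m$ are bounded.*

(ii) *If $\nabla^2E$ is positive definite, then so is $\nabla^2F$.*

(iii) *If $\hat E$ is $\delta$-Lipschitz on balls with centers $x_k$ and radii tending to infinity, then $\limsup\|\nabla F(x_k)\|\le2\delta$.*

*Proof.* The function $\hat E$ is convex, Lipschitz, and equal to $E$ on $D$. A segment from $\{E<\alpha\}$ to a point outside $D$ passes through a point where $E=\beta$. By convexity, $\hat E>\beta$ outside $D$.

Let $\varepsilon=(\beta-\alpha)/8$. Let $S$ be a Gaussian convolution of $\hat E$ with $\hat E\le S\le\hat E+\varepsilon$, and put $H=2S-\alpha-4\varepsilon$. Then $H$ is convex and has bounded derivatives of every positive order. Choose a $C^\infty$ convex function $\theta$ with $\theta(s)=\max\{s,0\}$ for $|s|\ge\varepsilon$, and set
$$F=\hat E+\theta(H-\hat E).$$
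The map $(a,b)\mapsto a+\theta(b-a)$ is convex and nondecreasing in each variable, so $F$ is convex.

We have $F\ge\hat E$, with equality where $\hat E\le\alpha+\varepsilon$. Also $F=H$ where $\hat E\ge\alpha+5\varepsilon$. Considering the open sets $\{\hat E<\beta\}$ and $\{\hat E>\alpha+5\varepsilon\}$ separately gives (i). On the first set,
$$\nabla F=(1-\theta')\nabla E+\theta'\nabla H,\qquad\nabla^2F\succeq(1-\theta')\nabla^2E+\theta'\nabla^2H.$$
Under the hypothesis of (ii), $\nabla^2S$ is positive definite everywhere, because the Gaussian is positive. Under that of (iii), $\limsup\|\nabla S(x_k)\|\le\delta$. This proves (ii) and (iii). □

Write $x=(u,v)\in R^2$. For $j\ge1$, put
$$\omega(u)=\sqrt{4+u^2},\qquad\gamma_j=4^{-j},\qquad G_j=\tfrac18\omega^{2-\gamma_j},\qquad q_j(x)=\frac{v-u^2}{G_j(u)}.$$
We omit the index $j$ when it is clear. With $a=2-\gamma\in[\frac74,2)$, we have $G''=\frac a8\omega^{a-4}(4+(a-1)u^2)$. Hence
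$$\tfrac14\le G\le\frac{\omega^2}8,\qquad|G'|\le\frac{2G}\omega,\qquad\frac G{\omega^2}\le G''\le\frac{2G}{\omega^2},\qquad|(\log G'')'|\le\frac C\omega, \tag{3.2}$$
where $C$ is an absolute constant.

At a point $x$ with $q=q_j(x)>-4$, we have $2+qG''\ge1$. At such a point define
$$\ell=\Big(\frac G{2+qG''}\Big)^{1/2},\qquad T=(1,\,2u+qG'),\qquad A(\sigma,\tau)=x+\sigma\ell T+\tau(0,G),$$
where $G$ and its derivatives are evaluated at $u$. Substitution gives the identity
$$q_j(A(\sigma,\tau))-q=\frac{G(u)}{G(u+\sigma\ell)}\,\big(\tau-\psi(\sigma)\big), \tag{3.3}$$
where
$$\psi(0)=\psi'(0)=0,\qquad\psi''(\sigma)=\frac{2+qG''(u+\sigma\ell)}{2+qG''(u)}>0.$$
For $q\ge1$, (3.2) also gives
$$\frac{\omega^{1-\gamma/2}}{\sqrt{18q}}\le\ell\le\min\Big\{\omega^{1-\gamma/2},\ \frac\omega{\sqrt q}\Big\}. \tag{3.4}$$

**Lemma 3.2.** *For each $j$ there is a $C^\infty$ function $F_j>0$ on $R^2$, with positive definite Hessian and bounded derivatives of every positive order, such that:*

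(i) *$F_j=e^{-q_j}$ where $q_j\ge-1$, and $F_j>e$ elsewhere. Also $\partial F_j/\partial v<0$.*

(ii) *$F_j(u,v)\ge1+(2su-s^2-v)/G_j(s)$ for every $s\in R$. In particular, $F_j\ge1-q_j$.*

(iii) *$\nabla F_j(u_k,v_k)\to0$ whenever $u_k\to+\infty$ and $v_k/u_k\to+\infty$.*

*Proof.* Let $E=e^{-q}$ on $\{q>-4\}$. This set is convex because $2-4G''>0$. By (3.3), the Hessian of $E\circ A$ at the origin is
$$e^{-q}\begin{pmatrix}1&\ell G'/G\\ \ell G'/G&1\end{pmatrix}.$$
It is positive definite, since $(\ell G'/G)^2\le G'^2/G\le\frac12$.

We have $\nabla q=(-2u/G-qG'/G,\ 1/G)$. The functions $u/G$, $G'/G$ and $1/G$ vanish at infinity and have bounded derivatives of all orders. So each derivative of $E$ is $e^{-q}$ times a polynomial in $q$ with bounded coefficients. These derivatives are bounded on $D=\{q\ge-2\}$, and $\nabla E$ tends to zero at infinity in $D$.

Apply Lemma 3.1 with $\alpha=e$ and $\beta=e^2$ to obtain $F_j$. On each vertical line, $F_j$ is strictly convex and tends to zero as $v\to+\infty$. This completes (i). The right side in (ii) is the tangent plane at $(s,s^2)$.

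For (iii), fix $\delta>0$. The points of $D$ where $\|\nabla E\|\ge\delta$ form a compact set, on which $\partial E/\partial v<0$. Their tangent planes are therefore all negative on some region $\{v\ge K(1+|u|)\}$. Since $\hat E>0$, on this region $\hat E$ is the supremum of the remaining planes, and so is $\delta$-Lipschitz. Now apply Lemma 3.1(iii) and let $\delta\to0$. □

Next we introduce a slowly decaying slope in the $u$ direction:
$$b(u)=\frac1{(3+u+\omega)\log^2(3+u+\omega)},\qquad\eta(u)=\int_u^\infty b(s)\,ds.$$
The function $\eta$ decreases from $+\infty$ to $0$ and has bounded derivatives of every positive order. Since $(u+\omega)'=(u+\omega)/\omega$, we have
$$0<\eta''=-b'\le3b/\omega. \tag{3.5}$$
Also $b(u)=u^{-1+o(1)}$ as $u\to+\infty$.

The objective function is
$$f(u,v)=\eta(u)+\sum_{j=1}^\infty\varepsilon_jF_j(u,v), \tag{3.6}$$
where $\varepsilon_1=1$ and, for $j\ge2$,
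$$0<\varepsilon_j\le\tfrac12\varepsilon_{j-1},\qquad\varepsilon_j\Big(F_j(0)+\sum_{i=1}^j\sup\|\nabla^iF_j\|\Big)\le2^{-j}. \tag{3.7}$$
For any such weights, $f$ is $C^\infty$, has a positive definite Hessian, and has bounded derivatives of every positive order. Its Hessian has a bound $L$ independent of the weights. Also $f>0$. Letting first $v\to\infty$ and then $u\to\infty$ shows that $\inf f=0$.

The next lemma prevents a single step from jumping over a layer.

**Lemma 3.3.** *Fix $j$, $\varepsilon_1,\dots,\varepsilon_j$ and $M>0$. There are $N,\delta>0$ such that the following holds for all further weights satisfying (3.7) and $\varepsilon_{j+1}\le\delta$. If $f(x)\le j$, $q_j(x)\le M$, and $x^+=x+td$ is a Newton step satisfying (1.2) with $c=1/j$, then $q_j(x^+)<N$.*

*Proof.* Put $w=\varepsilon_je^{-M}$, $\delta=w/16$, $R=\log(16/w)$ and $\theta=1/(2j)$. Let $y=x+\theta(x^+-x)$. We have $f(x)\ge\varepsilon_jF_j(x)\ge w$. Convexity and (1.2) give
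$$f(y)\ge f(x)-\tfrac12\big(f(x)-f(x^+)\big)\ge w/2. \tag{3.8}$$

Suppose that $q_j(x^+)\ge N$. We first show that $q_j(y)\ge R$ if $N$ is large. Let $u,u^+,u_y$ be the first coordinates of $x,x^+,y$. Put $h=u^+-u$ and $p(u,v)=v-u^2$. Lemma 3.2(ii) gives $p(x)\ge-jG_1(u)\ge-jG_j(u)$. Hence
$$\begin{aligned}p(y)&=(1-\theta)p(x)+\theta p(x^+)+\theta(1-\theta)h^2\\&\ge-jG_j(u)+\theta NG_j(u^+)+\theta(1-\theta)h^2.\end{aligned}$$
Both $G_j(u)$ and $G_j(u_y)$ are at most $4G_j(u^+)+|h|^{2-\gamma_j}$. The quantity $(R+j)|h|^{2-\gamma_j}-\theta(1-\theta)h^2$ is bounded above in $h$, and $G_j\ge\frac14$. So $p(y)\ge RG_j(u_y)$ once $N$ exceeds a number depending only on $j$ and $R$.

It follows that $q_i(y)\ge R$ for $i\le j$ and $q_i(y)>0$ for $i>j$. Therefore
$$\sum_i\varepsilon_iF_i(y)\le2e^{-R}+2\varepsilon_{j+1}\le w/4.$$
By (3.8), $\eta(u_y)\ge w/4$, which bounds $u_y$ from above. The inequalities $\eta(u),\eta(u^+)\le j$ bound $u$ and $u^+$ from below. Hence $u$ is bounded. Since $-j\le q_j(x)\le M$, the point $x$ lies in a compact set independent of $N$ and of the further weights.

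On this set, $\nabla^2f\succeq\nabla^2F_1\succeq mI$ and $\|\nabla f\|\ge|\partial F_1/\partial v|\ge m$ for some $m>0$. Thus $\|d\|\ge m/L$, and (1.2) gives
$$j\ge tm\|d\|^2/j\ge m^2\|x^+-x\|/(jL).$$
So $x^+$ also lies in a fixed compact set. Taking $N$ larger than the maximum of $q_j$ on that set gives a contradiction. □

We now fix the weights. Where $q_j\ge1$, define
$$W_j=\varepsilon_je^{-q_j},\qquad B_j=b\ell/W_j,$$
with $\ell$ formed from $G_j$ and $q_j$. Put $Z_i=\varepsilon_i(q_i+q_i^2)e^{-q_i}$. Given $\varepsilon_1,\dots,\varepsilon_j$, we choose $M_j$, $N_j$ and $\varepsilon_{j+1}$ in this order.

*Step 1.* Choose $M_j\ge2j+2$ such that
$$\sum_{i<j}Z_i\le W_j/j\qquad\text{whenever }q_j\ge M_j-j. \tag{3.9}$$
This is possible because $q_i=q_j\omega^{\gamma_i-\gamma_j}\ge2^{\gamma_i-\gamma_j}q_j$ for $i<j$ and $q_j>0$.

*Step 2.* Let $N$ and $\delta$ be given by Lemma 3.3 with $M=M_j$. Write $\bar u=\max\{u,0\}$ and define the nondecreasing function
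$$Q_j(u)=N_j+\tfrac23\gamma_j\log\omega(\bar u).$$
Choose $N_j\ge\max\{N,M_j+j\}$ so large that
$$B_j\ge j\qquad\text{whenever }q_j\ge Q_j(u)-j. \tag{3.10}$$
To see that this is possible, note that $e^q/\sqrt{18q}\ge e^{7q/8}$ for large $q$. So for large $N_j$, (3.4) gives
$$B_j\ge e^{7(N_j-j)/8}\,b(\bar u)\,\omega(\bar u)^{1+\gamma_j/12}$$
on the set in (3.10). The product of the last two factors has a positive infimum.

*Step 3.* Choose $\varepsilon_{j+1}\le\delta$ satisfying (3.7), and so small that, whatever later weights satisfying (3.7) are chosen,
$$\sum_{i>j}Z_i\le W_j/j\qquad\text{whenever }1\le q_j\le Q_j(u)+j. \tag{3.11}$$
Indeed, on this set $Z_i\le\varepsilon_iq_i\le\varepsilon_i(Q_j+j)\omega^{-3\gamma_j/4}$ for $i>j$, while $W_j\ge\varepsilon_je^{-N_j-j}\omega^{-2\gamma_j/3}$. It remains to use $\frac34>\frac23$ and $\sum_{i>j}\varepsilon_i\le2\varepsilon_{j+1}$.

This completes the definition of $f$. Define the $j$th layer and the region beyond it by
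$$\Lambda_j=\{x:M_j\le q_j(x)\le Q_j(u)\},\qquad C_j=\{x:q_j(x)>Q_j(u)\}.$$
Outside $C_j$, the function $q_{j+1}=q_j\omega^{-3\gamma_j/4}$ is bounded above. Since $f\ge\varepsilon_{j+1}F_{j+1}$,
$$\inf\{f(x):x\notin C_j\}>0. \tag{3.12}$$

**Lemma 3.4.** *Let $j\to\infty$ along any sequence, and for each $j$ take a point $x\in\Lambda_j$. Let $A$ be the affine map at $x$, and put $W=W_j(x)$ and $B=B_j(x)$. The following limits hold uniformly on bounded sets of $(\sigma,\tau)$.*

(i) *We have $\omega(u+\sigma\ell)/\omega(u)\to1$ and $\psi(\sigma)\to\sigma^2/2$. Moreover,*
$$q_j\circ A-q_j(x)\to\tau-\sigma^2/2,\qquad(B_j\circ A)/B\to\exp(\tau-\sigma^2/2).$$

(ii) *We have $(f\circ A-f(x))/W=\varphi_j(\sigma,\tau)+\eta_j(\sigma)$, where $\eta_j(0)=0$ and*
$$\varphi_j\to\exp(\sigma^2/2-\tau)-1\ \text{ in }C^2,\qquad\eta_j'=-B(1+o(1)),\qquad0\le\eta_j''=o(B).$$

(iii) *Let $(\xi,\nu)$ be the Newton direction of $f\circ A$ at the origin. If $B\to B_*<\infty$, then $(\xi,\nu)\to(B_*,1)$. If $B\to\infty$, then $\xi\to+\infty$ and $\nu/\xi\to0$.*

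*Proof.* (i) By (3.4), $\ell/\omega(u)\le M_j^{-1/2}\to0$. The function $\omega$ is 1-Lipschitz, and $|(\log\omega)^{(i)}|\le\omega^{-i}$ for $i=1,2$. So $\log\omega(u+\sigma\ell)-\log\omega(u)\to0$ in $C^2$.

By (3.2), $G''(u+\sigma\ell)/G''(u)\to1$, and hence $\psi''\to1$. Now (3.3) gives the limit for $q_j\circ A$, in fact in $C^2$. Since $q_j(x)\to\infty$, (3.2) and (3.5) show that $\ell$ and $b$ change by factors $1+o(1)$ between $x$ and $A(\sigma,\tau)$. This gives the limit for $B_j$.

(ii) Put $\eta_j(\sigma)=(\eta(u+\sigma\ell)-\eta(u))/W$. Its properties follow from (3.5) and $\ell/\omega\to0$. By the proof of (i), $\varepsilon_jF_j\circ A/W\to\exp(\sigma^2/2-\tau)$ in $C^2$.

For $i\ne j$, we have $\log q_i=\log q_j+(\gamma_i-\gamma_j)\log\omega$. Thus $\log q_i\circ A$ has bounded first and second derivatives, uniformly in $i$ and $j$. The first and second derivatives of $\varepsilon_iF_i\circ A$ are therefore $O(Z_i\circ A)$. For large $j$, both (3.9) and (3.11) apply on the image of the bounded set under consideration. So the sum of these derivatives over $i\ne j$ is $O(W/j)$.

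(iii) With $\zeta=\eta_j''(0)$, the Newton equations are
$$(1+\zeta+o(1))\xi+o(1)\nu=B+o(1),\qquad o(1)\xi+(1+o(1))\nu=1+o(1).$$
Hence $\nu=1+o(1)+o(1)\xi$ and $(1+\zeta+o(1))\xi=B+o(1)$. Both assertions follow from $0\le\zeta=o(B)$. □

## 4. Failure from Every Starting Point

**Theorem 4.1.** *The function $f:R^2\to R$ of Section 3 is $C^\infty$, has a positive definite Hessian and bounded derivatives of every positive order, and satisfies $\inf f=0$. For every $x_1\in R^2$ and every $c\in(0,1)$, every sequence generated by Algorithm 1 with $\kappa=0$ is infinite and satisfies*
$$\nabla f(x_k)\to0,\qquad\lim_{k\to\infty}f(x_k)>0.$$

*Proof.* The properties of $f$ were established above. The sequence is infinite because $f$ has no minimizer. We claim that, for all large $j$, the sequence never enters $C_j$.

Suppose not. Since $N_j\to\infty$, we have $x_1\notin C_j$ for large $j$. So for infinitely many $j$ there is a step $x^+=x+td$ of the sequence with $x\notin C_j$ and $x^+\in C_j$. When $j\ge\max\{f(x_1),1/c\}$, Lemma 3.3 shows that $x\in\Lambda_j$.

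Apply Lemma 3.4 to these points, passing to a subsequence on which $B$ has a limit in $[0,\infty]$. The Newton direction and conditions (1.2), (1.3) are invariant under affine changes of variables and positive scaling of $f$. In particular, $x^+=A(t\xi,t\nu)$.

*Case 1: $B\to B_*<\infty$.* Along the Newton ray, the rescaled functions converge in $C^1$ on bounded intervals to
$$m(s)=\exp(B_*^2s^2/2-s)-1-B_*^2s,\qquad m'(0)=-(1+B_*^2). \tag{4.1}$$
The function $m$ is bounded below on $[0,\infty)$. So there is $s_0>0$ with $m(s_0)>cs_0m'(0)$. For large $j$, condition (1.2) fails at $s_0$, and by convexity it fails at all larger steps. Hence $t<s_0$.

By Lemma 3.4(i), $q_j(x^+)-q_j(x)$ is bounded and $Q_j(u^+)-Q_j(u)\to0$. Since $x^+\in C_j$, we get $q_j(x)\ge Q_j(u)-j$ for large $j$. Then $B\ge j$ by (3.10), a contradiction.

*Case 2: $B\to\infty$.* Now $\xi\to+\infty$ and $\nu/\xi\to0$. Put $\sigma=t\xi>0$. Since $u^+>u$ and $Q_j$ is nondecreasing,
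$$q_j(x^+)>Q_j(u^+)\ge Q_j(u)\ge q_j(x).$$
The exact identity (3.3) therefore gives $\psi(\sigma)/\sigma<\nu/\xi$. The function $s\mapsto\psi(s)/s$ is increasing, and it tends to $s/2$ for each fixed $s>0$. Hence $\sigma\to0$, and so $t=\sigma/\xi\to0$. Thus the first alternative in (1.3) fails.

Consider the derivative of the rescaled function in the direction $(1,\nu/\xi)$. By Lemma 3.4(ii), it equals $-B(1+o(1))$ both at the origin and at $(\sigma/c)(1,\nu/\xi)$. Therefore
$$\frac{\langle\nabla f(x+(t/c)d),d\rangle}{\langle\nabla f(x),d\rangle}\to1.$$
The second alternative in (1.3) requires this ratio to be at most $1-c$. This contradiction proves the claim.

Fix $j$ such that the sequence avoids $C_j$. By (3.12), $\lim f(x_k)>0$.

It remains to show that the gradients vanish. By Lemma 2.1 and (1.2), each step from a given compact set decreases $f$ by at least a fixed positive amount. Hence $\|x_k\|\to\infty$. Write $x_k=(u_k,v_k)$. The inequality $\eta(u_k)\le f(x_1)$ bounds $u_k$ from below, and
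$$-f(x_1)G_1(u_k)\le v_k-u_k^2\le Q_j(u_k)G_j(u_k).$$
So $u_k\to+\infty$. Since $F_1(x_k)$ is bounded, Lemma 3.2(ii) gives $\liminf v_k/u_k\ge2s$ for every $s$. By Lemma 3.2(iii), $\nabla F_i(x_k)\to0$ for each $i$. Finally, (3.7) and $b(u_k)\to0$ give $\nabla f(x_k)\to0$. □

## 5. Sharpness of the Regularization Exponent

For $\rho>\frac12$ we use a different mechanism. Two variables follow a cycle of the pure Newton iteration on a shrinking scale. A third variable supplies enough decrease for the line search to accept every step.

**Theorem 5.1.** *For every $\rho>\frac12$ there is a $C^\infty$ convex function $f$ on $R^3$, with bounded derivatives of orders one to three and $\inf f=-2$, that has the following property. For every $\kappa>0$ and $c\in(0,1)$, there is a nonempty open set of starting points from which the choice $t_k\equiv1$ satisfies (1.2) and (1.3), and gives $g_k\to0$ and $f(x_k)\to0$.*

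*Proof.* *Step 1: a Newton cycle.* Choose $C^\infty$ convex nondecreasing functions $\phi_0,\phi_1,\phi_2$ on $R$, with compactly supported second derivatives, such that:

- $\phi_0'=1$ near $-\infty$, and $\phi_0'(s)=2+s$ near $0$;
- $\phi_1'=0$ on $(-\infty,0]$, and $\phi_1'(s)=2s-1$ near $1$;
- $\phi_2'=0$ on $(-\infty,0]$, and $\phi_2'=1$ on $[1,\infty)$.

The functions $\phi_i(s)-s\phi_i'(s)$ are bounded. Add constants to the $\phi_i$ to make them nonnegative. For $z\in R^2$, put
$$h(z)=\phi_0(z_1+z_2)+\phi_1(2z_1+z_2)+\phi_1(z_1+2z_2)+\phi_2(4z_1+z_2)+\phi_2(z_1+4z_2).$$
Near $\bar z=(1,-1)$,
$$\nabla h(z)=(z_1+z_2)(1,1)+2(2z_1+z_2+1)(2,1).$$
This affine map is invertible and vanishes at $-\bar z$. So the unit Newton step for $h$ sends a neighborhood of $\bar z$ to $-\bar z$. By symmetry, it sends a neighborhood of $-\bar z$ to $\bar z$. Let $\mathcal N$ be the union of two open disks about $\pm\bar z$ whose closures lie inside these neighborhoods.

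*Step 2: the function.* Since $\rho>\frac12$, we can choose $\beta$ with
$$\frac4{3+2\rho}<\beta<\min\Big\{1,\frac2\rho\Big\}.$$
Then $p=2-\beta\rho$ satisfies $0<p<3\beta/2$. Choose $a$ and $r>0$ with
$$p+2r<a<\min\{2p,\ 3\beta/2\}, \tag{5.1}$$
and choose an even integer $m\ge1/(1-\beta)$. For $x=(u,y_1,y_2)$ with $u>0$, define
$$P_i=(y_i/u^\beta)^m,\qquad\delta=u^{-a},\qquad z_i=(P_i-1)/\delta,\qquad E=u^{-r}+\delta h(z).$$

Each $P_i$ is convex. Indeed, its Hessian in $(u,y_i)$ has nonnegative diagonal entries, and its determinant is a nonnegative multiple of $m-\beta m-1$. The perspective $(s,\delta)\mapsto\delta\phi_i(s/\delta)$ is convex and nondecreasing in both variables. Since $u^{-a}$ is convex, $E$ is convex.

The behavior of the $\phi_i$ near $-\infty$ gives
$$E\ge u^{-r}+P_1+P_2-2,\qquad\lim_{u\to\infty}E(u,0,0)=-2.$$
So $\inf E=-2$ and $\{E\le2\}$ is closed. On this set, $u$ is bounded away from zero and $P_i\le4$. There the $k$th derivatives of $P_i$ are $O(u^{-\beta k})$.

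Each term of $\delta h(z)$ has the form $\delta\phi_i(s/\delta)$, where $s$ is an affine function of $(P_1,P_2)$. Where $|s/\delta|$ is large, the term is a fixed linear combination of $s$ and $\delta$. Elsewhere the chain rule bounds its $k$th derivatives by $O(u^{a(k-1)-\beta k})$. By (5.1), this is bounded for $k=1,2,3$. Lemma 3.1 now gives a function $f$ with the stated regularity and infimum that equals $E$ on $\{E\le1\}$.

*Step 3: the iteration.* Consider points with $y_1,y_2>0$ and $z\in\mathcal N$, and let $u\to\infty$. All estimates below are uniform in $z$. The symbol $\asymp$ means that the ratio of the two sides lies between positive constants.

At these points $E\to0$, so $f=E$ nearby. We have $\partial f/\partial y_i\asymp u^{-\beta}$ and $\partial f/\partial u=O(1/u)$. Hence $\mu=\kappa\|\nabla f\|^\rho\asymp u^{p-2}$. Put
$$\ell=ru^{-1-r}/\mu,\qquad D=\mu\ell^2.$$
Then $\ell/u\asymp u^{-p-r}$ and $D\asymp u^{-p-2r}$. By (5.1),
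$$(\ell/u)^2=o(\delta),\qquad\delta=o(D). \tag{5.2}$$

Use the affine coordinates $A(\sigma,\tau)=x+\sigma\ell T+\tau_1V_1+\tau_2V_2$. Here $T=(1,\beta y_1/u,\beta y_2/u)$, and $V_i$ is $\delta y_i/(mP_i)$ times the unit vector in the $y_i$ direction. Then
$$P_i\circ A=P_i\Big(1+\frac{\beta\sigma\ell}u+\frac{\delta\tau_i}{mP_i}\Big)^m\Big(1+\frac{\sigma\ell}u\Big)^{-\beta m}=P_i+\delta\tau_i+o(\delta)$$
in $C^2$ on bounded sets, by (5.2). Also $(u+\sigma\ell)^{-a}/u^{-a}\to1$ in $C^2$. Therefore
$$f\circ A=(u+\sigma\ell)^{-r}+\delta h(z+\tau)+o(\delta)\quad\text{in }C^2. \tag{5.3}$$
The first term has derivative $-D(1+o(1))$ and second derivative $o(D)$.

In these coordinates, the entries of the regularization matrix are
$$\mu\ell^2\|T\|^2=D(1+o(1)),\qquad\mu\ell\langle T,V_i\rangle=O(\delta u^{2\beta-2-r})=o(\delta),$$
$$\mu\langle V_i,V_l\rangle=O(\delta u^{p-a+2\beta-2})=o(\delta).$$
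So the direction (1.1) has coordinates $(\xi,\nu)\in R\times R^2$ satisfying
$$(1+o(1))\xi+o(1)\nu=1+o(1),\qquad o(1)\xi+(\nabla^2h(z)+o(1))\nu=-\nabla h(z)+o(1).$$
Thus $\xi=1+o(1)$. By Step 1, $z+\nu=\mp\bar z+o(1)$ when $z$ is near $\pm\bar z$.

For large $U$, the unit step therefore maps the open set $\{u>U,\ y_1,y_2>0,\ z\in\mathcal N\}$ into itself and increases $u$ by at least $\ell/2$. By (5.2) and (5.3), both $\lambda_k$ and $f(x_k)-f(x_k+d_k)$ equal $D(1+o(1))$. So (1.2) holds if $U$ is large, and (1.3) holds because $t_k=1$.

Since $\ell$ is bounded away from zero on bounded ranges of $u$, we have $u_k\to\infty$. Hence $g_k\to0$ and $f(x_k)\to0$. □

Adding variables on which $f$ does not depend extends Theorem 5.1 to every $n\ge3$.

## 6. Applications

In this section $f$ is the planar function of Theorem 4.1. We consider:

- *The standard inexact line searches.*
- *Unit steps, exact line searches and trust regions.*
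- *Iteration bounds for strongly convex problems.*

The step rules are described in [12].

**Example 6.1.** *Standard Inexact Line Searches*

Let $\varphi(t)=f(x_k+td_k)$, so that $\varphi'$ is nondecreasing. Each rule below imposes (1.2) with some constant $c_1\in(0,1)$.

The weak and strong Wolfe rules imply $\varphi'(t_k)\ge-c_2\lambda_k$ with $c_2<1$. They are covered by $c=\min\{c_1,1-c_2\}$.

The Goldstein rule requires $\varphi(t_k)\ge\varphi(0)-(1-c_1)t_k\lambda_k$. By convexity, $\varphi'(t_k)\ge-(1-c_1)\lambda_k$, so we may take $c=c_1$.

Finally, consider backtracking with factor $\beta\in(0,1)$ from a trial step at least $\bar t>0$. Either $t_k\ge\bar t$, or $t_k/\beta$ was rejected. In the second case $\varphi'(t_k/\beta)>-c_1\lambda_k$. So we may take $c=\min\{c_1,1-c_1,\beta,\bar t\}$.

Each rule has an acceptable step at every iteration, because $f$ is bounded below. Theorem 4.1 gives the following.

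**Theorem 6.1.** *With any of these rules and any fixed values of their parameters, Newton's method shows the RT phenomenon on $f$ from every starting point.*

**Example 6.2.** *Unit Steps, Exact Line Searches and Trust Regions*

Let $d(x)$ denote the Newton direction at $x$.

**Theorem 6.2.** *There is a nonempty open set $S$ with $\inf_Sf>0$ such that, for $x\in S$ and $d=d(x)$:*

(i) *$x+d\in S$, $\ f(x+d)<f(x)+\frac12\langle\nabla f(x),d\rangle$, and $\|d(x+d)\|\le2\|d\|$;*

(ii) *the minimizer of $f$ on the ray $\{x+td:t\ge0\}$ exists and lies in $S$.*

*From every point of $S$, Newton's method shows the RT phenomenon both with unit steps and with exact line search.*

*Proof.* Let
$$S_j=\{x:u>U_j,\ q_j>M_j,\ 0.9<B_j<1.7\}.$$
For fixed $j$ and large $u$, $B_j$ is small at $q_j=M_j$ and tends to infinity with $q_j$. So $S_j$ is nonempty. By (3.4), its points satisfy $q_j=(\gamma_j/2+o(1))\log u$ as $u\to\infty$. We may therefore choose $U_j\ge j$ so that, on $S_j$,
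$$M_j+j<q_j<Q_j(u),\qquad\ell\ge1,\qquad G_j\le\ell u/j. \tag{6.1}$$
We show that $S=S_j$ works for all large $j$. It suffices to consider points $x\in S_j$ along a sequence $j\to\infty$ on which $B_j(x)\to B\in[0.9,1.7]$. Lemma 3.4 applies to them.

For the unit step, the new value of $B_j$ tends to
$$B^+=B\exp(1-B^2/2)\in[1.08,1.65].$$
By (4.1), the ratio of the decrease in $f$ to $-\langle\nabla f(x),d\rangle$ tends to
$$1-\frac{\exp(B^2/2-1)}{1+B^2}>0.59.$$

For exact line search, the step tends to the unique minimizer $s$ of (4.1). The equation $m'(s)=0$ shows that the new limit $B^+=B\exp(s-B^2s^2/2)$ equals $Bs-1/B$. Hence
$$\log B^++\tfrac12(B^+)^2=\log B+\tfrac12B^{-2},$$
which gives $B^+\in[1,1.2]$.

In both cases $q_j$ changes by $O(1)$ and $u$ increases by at least $\ell/2$. By (6.1), the new point lies in $S_j$.

Since $\|T\|\ge2u$, (6.1) also gives $\|d\|=(B+o(1))\ell\|T\|$. The factor $\ell\|T\|$ changes by a factor $1+o(1)$ in one step. Hence
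$$\|d(x+d)\|/\|d\|\to\exp(1-B^2/2)<2.$$
This proves (i) and (ii).

Along either iteration, $u_k\to\infty$ and $v_k\ge u_k^2$. So the gradients tend to zero by Lemma 3.2(iii) and (3.7). The values stay away from zero by (3.12). □

Consider a trust region method that minimizes the second-order Taylor model exactly. Suppose that, whenever the actual decrease exceeds the predicted one, it accepts the step and takes the next radius to be at least twice the step length. Start it in $S$ with radius at least $\|d(x_1)\|$. By (i), it takes unit Newton steps forever, and so it also shows the RT phenomenon.

**Example 6.3.** *Strongly Convex Problems*

For gradient descent, the number of iterations needed to reach a given accuracy is bounded in terms of the Lipschitz constant of the gradient and the initial distance to a solution. Newton's method has no such bound, even when all higher derivatives are controlled as well.

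**Theorem 6.3.** *There are $x_1,z\in R^2$, $\delta>0$ and constants $L_2,L_3,\dots$ with the following property. For every $K$ there is a strongly convex $C^\infty$ function $\tilde f$, with minimizer $z$ and $\|\nabla^i\tilde f\|\le L_i$ for all $i\ge2$, on which Newton's method from $x_1$ satisfies*
$$\tilde f(x_k)-\tilde f(z)\ge\delta\qquad(k\le K).$$
*Here the steps are found by backtracking from $t=1$ with Armijo constant at most $\frac12$.*

*Proof.* Take $x_1\in S$, put $3\delta=\inf_Sf$, and choose $z$ with $f(z)\le\delta/2$. Let $\theta$ be $C^\infty$ and convex, with $\theta(s)=\max\{s,0\}$ for $|s|\ge\delta/2$. For $0<\varepsilon\le1$, set
$$\tilde f(x)=\theta(f(x)-\delta)+\varepsilon\|x-z\|^2.$$
This function is strongly convex and has minimum value $0$ at $z$. Its derivatives of order at least two are bounded independently of $\varepsilon$.

For $\varepsilon=0$ it equals $f-\delta$ on $S$. The first $K$ unit Newton steps depend continuously on $\varepsilon$, and the decrease inequality in Theorem 6.2(i) is strict. So for small $\varepsilon$ these steps are accepted and remain in $S$. □

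Two questions are not settled here. We do not know whether Newton's method with exact line search can fail from every starting point. We also do not know whether $\frac12$ is the sharp regularization exponent in two variables.
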